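# Federated Learning Based on Agreement: The Price of Partial Participation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much random partial participation costs in convex federated learning when devices may compute without limit. Suppose $P$ of $m$ devices are active in each of $T$ rounds and the losses are Lipschitz in an $\ell_q$ or Schatten-$q$ norm, $2\le q<\infty$. In high dimension the optimal error is of order
$$\frac1T+\frac{\min(m,PT)^{1-1/q}}{PT}.$$
For smooth losses it is the square of this quantity, once $PT$ exceeds $m$ by a squared logarithm. For $q=\infty$ the same holds up to logarithms of the dimension. These rates come from a formula that covers unequal participation probabilities, unbalanced losses and every norm with a bounded martingale transform (UMD) constant. In the upper bound, devices trade estimates of the global minimizer and upload two rounded vectors per participation. This protocol is information-theoretic, and we do not claim it is computationally efficient. The lower bound holds for arbitrary protocols, with no oracle or linear-span restriction, even when messages have superpolynomial length.

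## 1 Introduction

Federated learning (FL), introduced by McMahan et al. (2017), trains one model on data that stay on many devices. Four features make it difficult. Links are *unreliable*, so only some devices answer in a given round. The population is *massive*. The local losses are *heterogeneous*. The data are *unbalanced*, so some devices matter more than others.

Acar et al. (2021) proposed to judge FL methods by communication and to let devices compute freely. Their method, FedDyn, has each active device minimize a dynamically regularized loss exactly. For smooth convex losses in Euclidean space they prove error $O(\sqrt{m/P}/T)$. They also show that a variant with one local gradient step has the same guarantee.

*The Cost of Absent Devices.* This leaves open which part of the bound belongs to the problem and which part to the algorithm. Does every method pay $\sqrt{m/P}$? What replaces this factor when devices differ in reliability and size, or when the losses are well behaved only in a max or spectral norm? Oracle lower bounds cannot settle these questions, because a device that knows its loss can send more than gradients and proximal points.

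*Agreement.* We answer them by treating optimization as an agreement problem. Suppose the losses are drawn from a known prior, and each party tracks its conditional expectation of the global minimizer. By Jensen's inequality, a device's estimate is on average at least as good for its own loss as the minimizer itself. Only the disagreement between estimates remains to be controlled. Whenever a device speaks, its disagreement becomes an increment of the server's estimate, which is a bounded martingale. All devices therefore draw on one budget, and the cotype of the norm determines how that budget can be divided. A minimax argument then removes the prior.

**Contributions.**

- We give a formula for the minimax error of Lipschitz and smooth convex FL in terms of the individual participation probabilities and regularity constants. It is tight up to absolute constants in Euclidean space, and up to a power of the UMD constant in general.
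- We present FedAgree, which attains this error under arbitrary heterogeneity with $O(d\log T)$ uploaded bits per participation.
- We prove the matching lower bound against arbitrary protocols. In $\ell_q$ and Schatten-$q$ geometry, the optimal participation factor is $1+m^{1-1/q}/P$.

**Related Work.** FedDyn improved the convex participation factor in the original analysis of SCAFFOLD (Karimireddy et al., 2020). With one active device it coincides with Point-SAGA (Defazio, 2016), as noted by Dai and Yan (2026). Grudzień et al. (2023) accelerate local training under sampling, again with a factor $\sqrt{m/P}$. Minibatch Katyusha (Allen-Zhu, 2018) has the better factor $1+\sqrt m/P$, and Moreau smoothing transfers such results to Lipschitz losses (Woodworth and Srebro, 2016). Thus our balanced Euclidean *upper* bounds are known up to logarithms. For $q>2$, gradient methods cannot reach the rate $T^{-2}$ even with full participation (Guzmán and Nemirovski, 2015).

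The closest lower bounds are Euclidean and restrict the algorithm. Arjevani and Shamir (2015) treat span methods with $P=m$. Woodworth and Srebro (2016) treat proximal oracles with $P=1$, and we borrow their idea of placing independent two-party problems in separate blocks. Recent federated lower bounds are also stated in oracle models (Novoselov et al., 2026; Wang, 2026). We remove this restriction using pointer chasing, in the manner of Nisan and Wigderson (1993).

Martingale inequalities govern mirror descent (Srebro et al., 2011) and adaptive online learning, where Foster et al. (2017) use the UMD property. Sherman (2017) obtains $1/T$ rates for bilinear problems in max-norm geometry. These works do not address device sampling.

The exchange of conditional expectations goes back to Aumann (1976) and Geanakoplos and Polemarchakis (1982), and Aaronson (2005) analyzed it with rounded messages. Bubeck et al. (2015) use a prior on the minimizer and minimax duality in bandit convex optimization. One step of our sampling lemma is Bourgain's (1986) proof of Stein's inequality.

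## 2 Method

Let $X=(\mathbb R^d,\|\cdot\|)$ have dual norm $\|\cdot\|_*$. Let $\Theta$ be a public compact convex subset of the ball of radius $D$ about the origin. Device $k\in[m]$ knows a convex loss $L_k:\mathbb R^d\to\mathbb R$. The goal is to approach
$$\theta_*\in\arg\min_{\theta\in\Theta}\Big[\ell(\theta)=\frac1m\sum_{k\in[m]}L_k(\theta)\Big].$$
We consider two classes of losses, with known constants $G_k>0$.

- **Lipschitz ($\nu=1$).** $L_k$ is $G_k$-Lipschitz. Here $\nabla L_k$ denotes a subgradient, and we set $K=1$.
- **Smooth ($\nu=2$).** $\nabla L_k$ is $G_k$-Lipschitz from $\|\cdot\|$ to $\|\cdot\|_*$, and $\|\nabla L_k\|_*\le KG_kD$ on $\Theta$. The number $K\ge1$ enters only through logarithms.

The active sets are independent across rounds and independent of the losses. Under *independent participation*, device $k$ is active with probability $p_k>0$, independently of the others. Under *uniform participation*, the active set is a uniformly random $P$-subset, and $p_k=P/m$. Write $p_{\min}=\min_kp_k$.

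In each round the server sends any message to the active devices, and they reply simultaneously with $b$ bits each. Computation, memory and shared randomness are unrestricted. After $T$ rounds the server outputs $\hat\theta\in\Theta$. The minimax error is
$$\mathcal E_\nu(X,T,b)=\sup_\Theta\ \inf_{\text{protocols}}\ \sup_{\text{losses}}\ E[\ell(\hat\theta)-\ell(\theta_*)].$$
Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

**FedAgree Method.** We describe the method for a finitely supported prior on $(L_1,\dots,L_m)$, with a fixed choice of $\theta_*$ for each instance. Appendix A.1 shows that a random mixture of such protocols works in the worst case.

The server reads the replies of a round in $J$ *slots*. Independently of everything else, slot $j$ calls at most one device, and it calls device $k$ with probability $\pi_{jk}$, where $\sum_j\pi_{jk}=p_k$. Both participation models allow this.

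- Under independent participation, take $J=m$ and let slot $k$ call device $k$ if it is active.
- Under uniform participation, take $J=P$. Draw $P$ independent uniform labels from $[m]$ and rename their distinct values by a uniformly random injection into the active set. The resulting calls are independent and uniform, so $\pi_{jk}=1/m$.

Let $\mathcal G_{t,j}$ be the record of all calls and replies before slot $j$ of round $t$, with $\mathcal G_{t,J+1}=\mathcal G_{t+1,1}$. Let $Q$ round the ball of radius $3TD$ to a net of at most $(1+6T^2)^d$ points, with error at most $D/T$. Define
$$\theta^t=E[\theta_*\mid\mathcal G_{t,1}],\qquad \theta_k^t=E[\theta_*\mid\mathcal G_{t,1},L_k],\qquad \mu_k^t=(Q\theta_k^t,\ h_k^t).\tag{1}$$
The state starts at $h_k^1=0$ and evolves by
$$z_k^{t,j}=E[\theta_*\mid\mathcal G_{t,j},\mu_k^t],\qquad s_k^t=\sum_j\frac{\pi_{jk}}{p_k}\big(z_k^{t,j}-z_k^{t,1}\big),\qquad h_k^{t+1}=Q(h_k^t+s_k^t).\tag{2}$$
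These quantities are defined for every device in every round. Since $\mu_k^t$ is a function of $\mathcal G_{t,1}$ and $L_k$, a device can reconstruct it when called and need do nothing in between.

> **Algorithm 1: FedAgree**
>
> **Input:** $T$ and a prior on the losses.
>
> **For** $t=1,\dots,T$:
> 1. The server computes $\theta^t$, assigns active devices to slots, and sends them $\mathcal G_{t,1}$.
> 2. Each called device computes $\mu_k^t$ from (1) and (2) and transmits it.
> 3. The server appends the calls and replies to the record, in slot order.
>
> **Output:** $\bar\theta=\frac1T\sum_t\theta^t$.

*Intuitive Justification.* Local minimizers are inconsistent with the global one, and FedDyn corrects this by changing the local losses. Here every device aims directly at $\theta_*$. With $\bar\theta_k=\frac1T\sum_t\theta_k^t$, conditional Jensen and the tower property give
$$E\,L_k(\bar\theta_k)\le E\,L_k(\theta_*),\qquad E\bar\theta_k=E\theta_*=E\bar\theta.\tag{3}$$
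No similarity between the losses is needed.

*Key Property of Algorithm 1.* Up to a bounded term, the accumulated disagreement $\sum_t(\theta_k^t-\theta^t)$ is controlled by $1/p_k$ times the movement that device $k$ causes in the server's estimate. The movements caused by different devices are disjoint parts of one bounded martingale. In $\ell_q$, a typical part has size $O(Dm^{-1/q})$. Multiplying by $m/P$ gives the factor $m^{1-1/q}/P$.

### 2.1 Convergence Analysis of FedAgree

Two quantities describe the norm. All random vectors below take finitely many values, and $\|Z\|_{L_2}=(E\|Z\|^2)^{1/2}$.

The *UMD constant* $\beta=\beta(X)\ge1$ is the least number such that
$$\Big\|\varepsilon_0Z_0+\sum_{i=1}^n\varepsilon_i(Z_i-Z_{i-1})\Big\|_{L_2}\le\beta\|Z_n\|_{L_2}\tag{4}$$
for all $X$-valued martingales and all constants $\varepsilon_i\in[-1,1]$. We call the sum on the left a *transform* of $Z$.

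The *cotype body* records the possible sizes of $m$ parts that stay bounded under all sign changes:
$$\mathcal A_m(X)=\Big\{(\|Z_k\|_{L_2})_{k\in[m]}:\ \Big\|\sum_k\varepsilon_kZ_k\Big\|_{L_2}\le1\ \text{ for all }\varepsilon\in\{\pm1\}^m\Big\}\subseteq[0,1]^m.$$
Both quantities are unchanged when $X$ is replaced by $\ell_2^N(X)$, the sum of $N$ copies of $X$ with norm $(\sum_i\|x_i\|^2)^{1/2}$. Set
$$\mathcal R_\nu=\sup_{a\in\mathcal A_m(X)}\ \frac1m\sum_{k\in[m]}G_k\Big(1+\frac{a_k}{p_k}\Big)^{\nu}.$$

**Theorem 1.** *The following hold for every norm and both participation models.*

- *Lipschitz losses. If $b\ge Cd\log(2T)$, then*
$$\mathcal E_1(X,T,b)\le C\beta^3\,\mathcal R_1\frac DT.$$
- *Smooth losses. If $b\ge Cd\log(2KT)$ and $p_{\min}T\ge C\log^2(2KT)$, then*
$$\mathcal E_2(X,T,b)\le C\beta^6\,\mathcal R_2\frac{D^2}{T^2}.$$
- *Lower bound. Suppose $p_{\min}T\ge1$ and $\max_kG_k\le\frac12\sum_kG_k$. Then for $\nu\in\{1,2\}$, all sufficiently large $N$ and all $b\le\exp(N^{1/(2m)})$,*
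$$\mathcal E_\nu(\ell_2^N(X),T,b)\ge c\,\mathcal R_\nu\Big(\frac DT\Big)^\nu.$$

For large $N$ the ranges of $b$ overlap, so the bounds match on $\ell_2^N(X)$ up to the powers of $\beta$. Some enlargement of the space is necessary, because cutting-plane methods converge linearly in fixed dimension. The hypotheses of the lower bound say that each device is expected to appear at least once, and that no device outweighs all the others together.

**FedAgree vs. FedDyn.** Both methods associate a local model and an accumulated correction with each device. FedDyn uploads one vector and FedAgree uploads two. For balanced smooth Euclidean losses, FedDyn's guarantee scales as $\sqrt{m/P}/T$, while the optimum is $(1+\sqrt m/P)^2/T^2$. On the other hand, FedDyn is explicit and broadcasts one vector. FedAgree broadcasts the record of earlier replies, and its worst-case form is obtained by duality.

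## 3 Rates in Federated Scenarios

We now evaluate the formula for standard norms, where polynomial dimension suffices for the lower bound.

**Theorem 2.** *Let $2\le q\le\infty$, and let $X$ be $\ell_q^d$ or the space of $d\times d$ matrices with the Schatten-$q$ norm. Assume $b\ge C\dim(X)\log(2KT)$ and $d\ge CmT^4\log(2mbT)$. Then*
$$\beta\le C\min(q,\log d),\qquad \mathcal A_m(X)=\{a\ge0:\|a\|_q\le1\},$$
*and the lower bound of Theorem 1 holds on $X$ itself. Moreover, under uniform participation with $m\ge2$ and $G_k=G$,*
$$c\,G(D\rho)^\nu\le\mathcal E_\nu(X,T,b)\le C\beta^{3\nu}G(D\rho)^\nu,\qquad \rho=\frac1T+\frac{\min(m,PT)^{1-1/q}}{PT}.$$
*For $\nu=1$ this holds for all $P$ and $T$. For $\nu=2$ it holds when $PT\ge Cm\log^2(2KT)$.*

Table 1: Optimal rates for $PT\ge m$. The last row is up to powers of $\log d$.

| Norm | $\rho$ | Matches full participation when |
|---|---|---|
| Euclidean | $(1+\sqrt m/P)/T$ | $P\gtrsim\sqrt m$ |
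| $\ell_q$, Schatten-$q$ | $(1+m^{1-1/q}/P)/T$ | $P\gtrsim m^{1-1/q}$ |
| Max, spectral | $m/(PT)$ | $P\gtrsim m$ |

**Full vs. Partial Participation.** *The square root in FedDyn's bound is specific to the geometry.* In the max and spectral norms the factor is $m/P$. Up to logarithms, no protocol there improves on waiting for every device before each step.

**Moderate vs. Large Number of Devices.** *For Lipschitz losses, the population size stops mattering once $m>PT$.* The rate is then $1/T+(PT)^{-1/q}$, even when almost no device is seen twice.

**Balanced vs. Unbalanced Data.** *Size and reliability combine through the ratios $G_k/p_k$.* With $1/q+1/q'=1$,
$$\mathcal R_1=\frac1m\Big(\sum_kG_k+\big\|(G_k/p_k)_k\big\|_{q'}\Big).$$
In Euclidean space the second term is $(\sum_kG_k^2/p_k^2)^{1/2}$.

**Local Computation vs. One Gradient Step.** *Local computation helps under sampling and arbitrary heterogeneity.* Consider a deterministic method that sees one gradient at the server model per round. Even with identical smooth losses on an $\ell_q^d$ ball, its error for $T\le d$ is $\Omega\big(GD^2/(\min(q,\log d)\,T^{1+2/q})\big)$ (Guzmán and Nemirovski, 2015, Corollary 1). For fixed $q>2$, Theorem 2 gives $O(GD^2/T^2)$ with only $m^{1-1/q}$ active devices per round.

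## 4 Conclusion

For high-dimensional convex FL with a bounded UMD constant, the price of partial participation is determined by the cotype body of the norm. Two uploaded vectors per participation attain the optimal rate, and far longer messages do not improve it. We have not determined the sharp power of $\beta$. We also do not know whether the same rates can be reached with short broadcasts and efficient local computation.

## Appendix A: Proof

### A.1 Lipschitz Analysis

Both upper bounds rest on the following lemma.

**Lemma 1.** *For every finitely supported prior there is $a\in\mathcal A_m(X)$ such that Algorithm 1 satisfies*
$$\|\bar\theta_k-\bar\theta\|_{L_2}\le\frac{8\beta^3D}{T}\Big(1+\frac{a_k}{p_k}\Big)\quad\text{for all }k.$$

We first derive the Lipschitz part of Theorem 1. For any constant vectors $y_k$, convexity and (3) give
$$E[\ell(\bar\theta)-\ell(\theta_*)]\le\frac1m\sum_kE[L_k(\bar\theta)-L_k(\bar\theta_k)]\le\frac1m\sum_kE\langle\nabla L_k(\bar\theta)-y_k,\ \bar\theta-\bar\theta_k\rangle.\tag{5}$$
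Taking $y_k=0$ and applying Lemma 1 bounds this by $8\beta^3\mathcal R_1D/T$.

*Removing the prior.* Fix $\eta>0$. By Arzelà–Ascoli, each device has a finite list of admissible losses that approximates every admissible loss within $\eta$ on $\Theta$, up to an additive constant. Let each device replace its loss by an approximant from its list. This changes every suboptimality by at most $2\eta$ and leaves a finite set $\mathcal F$ of instances.

Each protocol has a vector of expected errors in $\mathbb R^{\mathcal F}$. Shared randomness makes the set $\mathcal C$ of these vectors convex, so
$$\inf_{e\in\mathcal C}\ \max_{\text{priors }\lambda}\langle\lambda,e\rangle=\max_{\text{priors }\lambda}\ \inf_{e\in\mathcal C}\langle\lambda,e\rangle.$$
Letting $\eta\to0$, a bound valid for every finitely supported prior is a bound on the minimax error. The message length does not depend on $\eta$. The same argument applies to the smooth class, whose losses are uniformly Lipschitz on $\Theta$. ∎

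To prove Lemma 1, define
$$z^{t,j}=E[\theta_*\mid\mathcal G_{t,j}],\qquad \Delta_k^{t,j}=z_k^{t,j}-z^{t,j}.$$
Thus $\Delta_k^{t,j}$ is the move the server's estimate would make if slot $(t,j)$ called device $k$. We need two more lemmas.

**Lemma 2.** $\big\|\sum_ts_k^t\big\|_{L_2}\le(3\beta+2)D$ *for all $k$.*

**Lemma 3.** *There is $a\in\mathcal A_m(X)$ with $\big\|\sum_{t,j}\pi_{jk}\Delta_k^{t,j}\big\|_{L_2}\le2\beta^3Da_k$ for all $k$.*

**Proof of Lemma 1.** Since $\mu_k^t$ is a function of $\mathcal G_{t,1}$ and $L_k$, the tower property gives $z_k^{t,1}=E[\theta_k^t\mid\mathcal G_{t,1},\mu_k^t]$. The message contains $Q\theta_k^t$, so
$$\|z_k^{t,1}-Q\theta_k^t\|\le D/T,\qquad\|\theta_k^t-Q\theta_k^t\|\le D/T.\tag{6}$$
Using $z^{t,1}=\theta^t$ and $\sum_j\pi_{jk}=p_k$, we write
$$\sum_t(\theta_k^t-\theta^t)=\sum_t(\theta_k^t-z_k^{t,1})-\sum_ts_k^t+\sum_{t,j}\frac{\pi_{jk}}{p_k}(z^{t,j}-z^{t,1})+\frac1{p_k}\sum_{t,j}\pi_{jk}\Delta_k^{t,j}.$$
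The first sum on the right has norm at most $2D$ by (6). Lemma 2 bounds the second. The third is a transform of the $\Theta$-valued martingale $(z^{t,j})$ with multipliers in $[0,1]$, so its $L_2$ norm is at most $\beta D$. Hence
$$\Big\|\sum_t(\theta_k^t-\theta^t)-\frac1{p_k}\sum_{t,j}\pi_{jk}\Delta_k^{t,j}\Big\|_{L_2}\le8\beta D.\tag{7}$$
Lemma 3 completes the proof. ∎

**Proof of Lemma 2.** Fix $k$ and consider the block
$$Y_t=(z_k^{t,1},\dots,z_k^{t,J},\theta_k^{t+1}).$$
Its entries are conditional expectations of $\theta_*$ with respect to increasing $\sigma$-fields, each of which determines $\mu_k^t$. So $Y_t$ is a martingale given $\mu_k^t$. By (1) and (2), $\mu_k^{t+1}$ is a fixed function of $(\mu_k^t,Y_t)$.

The blocks need not join into one martingale, so we pass to a Markov copy, marked by tildes. Draw $\tilde\mu^1$ from the law of $\mu_k^1$. Given the past, draw $\tilde Y_t$ from the law of $Y_t$ conditional on $\mu_k^t=\tilde\mu^t$, and compute $\tilde\mu^{t+1}$ by the same fixed function. By induction, $(\tilde\mu^t,\tilde Y_t)$ has the law of $(\mu_k^t,Y_t)$ for each $t$.

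In the copy, the increments inside the blocks form a martingale difference sequence. The martingale that starts at $\tilde z_k^{1,1}$ and has these increments ends at
$$\tilde\theta_k^{T+1}+\sum_{t=2}^T(\tilde\theta_k^t-\tilde z_k^{t,1}).$$
By (6), both $\tilde\theta_k^t$ and $\tilde z_k^{t,1}$ lie within $D/T$ of the first component of $\tilde\mu^t$. So this endpoint has norm at most $3D$.

The sum $\sum_t\tilde s_k^t$ is a transform of this martingale, and has $L_2$ norm at most $3\beta D$. It lies within $D$ of $\tilde h_k^{T+1}$. That vector has the law of $h_k^{T+1}$, which lies within $D$ of $\sum_ts_k^t$. ∎

**Proof of Lemma 3.** Number the slots $i=(t,j)$ in order, and write $\pi_k^i=\pi_{jk}$. Let $\xi_k^i$ indicate that slot $i$ calls device $k$. Let $\mathcal H_i$ be generated by the losses and the calls before slot $i$. It determines $\theta_*$, $\mathcal G_i$ and all messages $\mu_k^t$ of the current round. The call in slot $i$ is independent of $\mathcal H_i$, so
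$$z^{i+1}-z^i=\sum_k\xi_k^i\Delta_k^i.\tag{8}$$
Let $r^i$ be uniform random signs, independent of each other and of everything else. Put
$$M_k=\sum_i\xi_k^i\Delta_k^i,\qquad N_k=\sum_i(\xi_k^i-\pi_k^i)\Delta_k^i,\qquad R_k=\sum_ir^i\xi_k^i\Delta_k^i.$$
The sum in the lemma is $M_k-N_k$.

*The vectors $R_k$ share one budget.* Each slot calls at most one device. So for fixed signs $\varepsilon_k$, equation (8) and the symmetry of the $r^i$ show that $\sum_k\varepsilon_kR_k$ has the law of $\sum_ir^i(z^{i+1}-z^i)$. By (4), its $L_2$ norm is at most $\beta D$. Therefore
$$a_k=\|R_k\|_{L_2}/(\beta D)$$
defines a point of $\mathcal A_m(X)$.

*Bound on $M_k$.* The term $\xi_k^i\Delta_k^i=\xi_k^i(z^{i+1}-z^i)$ is $\mathcal G_{i+1}$-measurable, and its mean given $\mathcal G_i$ is $\pi_k^iE[\Delta_k^i\mid\mathcal G_i]=0$. Thus for fixed $r$, the sum $M_k$ is a transform of the martingale ending at $R_k$. Squaring (4) and averaging over $r$ gives $\|M_k\|_{L_2}\le\beta\|R_k\|_{L_2}$.

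*Bound on $N_k$.* The terms of $N_k$ are martingale differences for $(\mathcal H_i)$. The same argument gives
$$\|N_k\|_{L_2}\le\beta\Big\|\sum_ir^i(\xi_k^i-\pi_k^i)\Delta_k^i\Big\|_{L_2}.$$
Now split each term of $R_k$ as
$$r^i\pi_k^i\Delta_k^i+r^i(\xi_k^i-\pi_k^i)\Delta_k^i.$$
These pieces are martingale differences for the filtration that starts with the losses and, in each slot, reveals first $r^i$ and then the call. Keeping only the second pieces is a transform. Hence $\|N_k\|_{L_2}\le\beta^2\|R_k\|_{L_2}$.

Adding the two bounds gives $\|M_k-N_k\|_{L_2}\le2\beta^2\|R_k\|_{L_2}=2\beta^3Da_k$. ∎

### A.2 Smooth Analysis

It suffices to treat a finitely supported prior. Let $\bar G=\frac1m\sum_kG_k\le\mathcal R_2$. In any norm, a convex $G_k$-smooth function satisfies
$$\frac1{2G_k}\|\nabla L_k(\theta)-\nabla L_k(\theta_*)\|_*^2\le L_k(\theta)-L_k(\theta_*)-\langle\nabla L_k(\theta_*),\theta-\theta_*\rangle.$$
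Averaging over $k$ and using $\langle\nabla\ell(\theta_*),\theta-\theta_*\rangle\ge0$ on $\Theta$ gives
$$\frac1m\sum_k\frac1{G_k}\|\nabla L_k(\theta)-\nabla L_k(\theta_*)\|_*^2\le2[\ell(\theta)-\ell(\theta_*)].\tag{9}$$

Choose $S$ with $T/8<2^S\le T/4$, and let $W=\lceil2\log(KT)/p_{\min}\rceil$. Start from any public $\hat\theta_{-1}\in\Theta$. Stage $s=0,\dots,S$ has two parts.

1. For $W$ rounds, each called device reports $\nabla L_k(\hat\theta_{s-1})$ rounded to accuracy $G_kD/T$. Let $y_k$ be the report, or zero if device $k$ was not called.
2. Run Algorithm 1 for $2^s$ rounds, with the current posterior as the prior. Call its output $\hat\theta_s$.

The total number of rounds is at most $T/2+W\log_2T$, which is at most $T$ by hypothesis. Each message has $O(d\log(2KT))$ bits. A device misses the first part with probability at most $e^{-p_kW}\le(KT)^{-2}$, so
$$E\|y_k-\nabla L_k(\hat\theta_{s-1})\|_*^2\le2G_k^2D^2/T^2.\tag{10}$$

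Define
$$e_s=E[\ell(\hat\theta_s)-\ell(\theta_*)],\qquad\epsilon_s=\frac{64\beta^6D^2\mathcal R_2}{4^s},\qquad V_s=\frac1m\sum_k\frac1{G_k}E\|\nabla L_k(\hat\theta_s)-y_k\|_*^2.$$
Given the record at the start of the second part, the $y_k$ are constants. Apply (5), Lemma 1 and Cauchy–Schwarz conditionally, and then Jensen's inequality. This yields $e_s^2\le\epsilon_sV_s$.

For $s=0$, smoothness and (10) give $V_0\le12\bar GD^2\le\epsilon_0$, so $e_0\le\epsilon_0$. For $s\ge1$, (9) and (10) give
$$V_s\le6(e_s+e_{s-1}+\epsilon_s).$$
Suppose $e_{s-1}\le31\epsilon_{s-1}=124\epsilon_s$. Then $x=e_s/\epsilon_s$ satisfies $x^2\le6(x+125)$, which forces $x\le31$. By induction,
$$e_S\le31\epsilon_S\le C\beta^6\mathcal R_2D^2/T^2.$$
This proves the smooth part of Theorem 1. ∎

### A.3 Lower Bound Analysis

On $\mathbb R^n$ we use the normalized inner product $\langle x,x'\rangle=\frac1n\sum_ix_ix_i'$, with norm $|\cdot|$.

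**Definition 1.** A *layout* of a normed space $X'$, with profile $a\in[0,1]^m$ and sizes $n_k$, consists of linear maps $\Phi_k:\mathbb R^{n_k}\to X'$ and $\Psi_k:X'\to\mathbb R^{n_k}$ such that
$$|\Psi_k\theta|\le\|\theta\|,\qquad\Psi_k\Phi_l=a_k\mathbf 1_{k=l}\,\mathrm{Id},\qquad\Big\|\sum_k\Phi_kx_k\Big\|\le1\ \text{ for all }x_k\in[-1,1]^{n_k}.$$

**Theorem 3.** *Suppose participation is independent of the losses, device $k$ is active in each round with probability at most $p_k\le1$, and at most $b'\ge1$ bits are uploaded in total. Assume $\max_kG_k\le\frac12\sum_kG_k$. Suppose $X'$ has layouts with profiles $a$ and $(1,0,\dots,0)$ for all sizes up to $CT^4\log(2b'T)$. Then the minimax error on $X'$ is at least $c\bar G(D/T)^\nu$. If $p_{\min}T\ge1$, it is also at least*
$$c\Big(\frac DT\Big)^\nu\frac1m\sum_kG_k\Big(\frac{a_k}{p_k}\Big)^\nu.$$

We first deduce the lower bound in Theorem 1, taking $b'=mbT$. Let $a\in\mathcal A_m(X)$ be realized by $Z_k\in L_2(\Omega;X)$ with $\Omega$ finite. Choose unit vectors $Z_k^*\in L_2(\Omega;X^*)$ with $E\langle Z_k^*,Z_k\rangle=a_k$.

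Enlarge $\Omega$ by independent uniform indices $i_k\in[n_k]$ and signs $r_k$. On the $X$-valued $L_2$ space of this enlargement, define
$$\Phi_kx=r_k\,x(i_k)\,Z_k,\qquad(\Psi_kF)(i)=E\big[r_k\langle Z_k^*,F\rangle\mid i_k=i\big].$$
The three layout conditions follow, in order, from Cauchy–Schwarz, independence of the signs, and convexity together with the definition of $\mathcal A_m$.

This space is isometric to $\ell_2^{N'}(X)$ with $N'\le|\Omega|\,(CT^4\log(2mbT))^m$. If $b\le\exp(N^{1/(2m)})$ and $N$ is large, then $N'\le N$, and the layout extends to $\ell_2^N(X)$ by ignoring the extra blocks. The same construction applies to $(1,0,\dots,0)\in\mathcal A_m(X)$. Choosing $a$ near the supremum in $\mathcal R_\nu$ and using $(1+x)^\nu\le2(1+x^\nu)$ gives the claim. ∎

The proof of Theorem 3 uses a two-player game. Take a complete $B$-ary tree of even depth $H\ge2$. Independently and uniformly, each internal node points to one child, and each leaf $u$ carries a sign $\sigma_u$. Player 0 knows the data at even depths, including the signs. Player 1 knows the data at odd depths. Following the pointers from the root gives nodes $v_0,\dots,v_H=v$.

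**Lemma 4.** *Suppose the players exchange simultaneous messages of fixed lengths for $H$ rounds, using at most $b'$ bits in total, and let $B=16H^2b'$. Then any guess of $\sigma_v$ from the transcript is wrong with probability at least $1/4$.*

**Lemma 5.** *Let $\nu\in\{1,2\}$ and $\delta=1/(8(H+1))$. There are $n\le CH^4\log B$, a fixed $e\in\mathbb R^n$, and convex functions $f_0,f_1$ on $\mathbb R^n$ with the following properties.*

- *The function $f_i$ depends only on the input of player $i$.*
- *Each $f_i$ is 1-Lipschitz, and also 1-smooth if $\nu=2$.*
- *If $\sigma_v\langle e,x\rangle\le0$, then $(f_0+f_1)(x)$ exceeds the minimum of $f_0+f_1$ over $[-1,1]^n$ by at least $\delta^\nu/4$.*

**Proof of Theorem 3.** By scaling, take $D=1$. Write $G(I)=\sum_{k\in I}G_k$. Add devices to a set until its weight first reaches $\frac14G([m])$. Its weight is then at most $\frac34G([m])$. Among this set and its complement, let $I$ be the one with the larger sum of $G_k(a_k/p_k)^\nu$.

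*First bound.* Use a layout with profile $(1,0,\dots,0)$, the domain $\Theta=\Phi_1[-1,1]^n$, and one game of even depth $H\in\{T,T+1\}$. Set
$$L_k=\frac{G_k\,G([m])}{4G(I)}\,f_0\circ\Psi_1\quad(k\in I),\qquad L_k=\frac{G_k\,G([m])}{4G(I^c)}\,f_1\circ\Psi_1\quad(k\notin I).$$
These losses are admissible, and $\ell=\frac{\bar G}4(f_0+f_1)\circ\Psi_1$.

Fix the active sets and the protocol's randomness. The two groups of devices then run a protocol for the game. Guess $\sigma_v$ by the sign of $\langle e,\Psi_1\hat\theta\rangle$. Lemmas 4 and 5 give expected error at least $\bar G\delta^\nu/64$, and $\delta\ge1/(24T)$.

*Second bound.* For each $k\in I$ with $a_k>0$, draw an independent game of depth $H_k=2\lfloor2p_kT\rfloor+2$. Let $f_{k,0},f_{k,1}$ and $\delta_k$ be given by Lemma 5. Since $p_kT\ge1$, we have $\delta_k\ge1/(56p_kT)$. Use a layout with profile $a$, and put
$$F_{k,i}(\theta)=a_k^\nu f_{k,i}(\Psi_k\theta/a_k),\qquad\Theta=\Big\{\sum_k\Phi_kx_k:\ x_k\in[-1,1]^{n_k}\Big\},$$
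with $F_{k,i}=0$ when $a_k=0$. Each $F_{k,i}$ is 1-Lipschitz, and also 1-smooth if $\nu=2$. Assign
$$L_k=\frac{G_k}3F_{k,0}\quad(k\in I),\qquad L_l=\frac{G_l}{G(I^c)}\sum_{k\in I}\frac{G_k}3F_{k,1}\quad(l\notin I).$$
These losses are admissible because $G(I)\le3G(I^c)$. On $\Theta$,
$$\ell\Big(\sum_k\Phi_kx_k\Big)=\frac1{3m}\sum_{k\in I,\ a_k>0}G_ka_k^\nu(f_{k,0}+f_{k,1})(x_k).$$
The variables $x_k$ range over a product of cubes. So the suboptimality is a sum of nonnegative terms, one for each game.

Fix one such $k$. Condition on the other games, the active sets and the protocol's randomness. Let device $k$ be player 0, and let all other parties together be player 1.

By Markov's inequality, device $k$ is active in at most $\lfloor2p_kT\rfloor$ rounds with probability at least $1/2$. Player 1 can simulate each maximal stretch of the other rounds alone and announce it as one message. This leaves at most $H_k$ rounds and $b'$ bits.

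By Lemmas 4 and 5, game $k$ therefore has suboptimality at least $\delta_k^\nu/4$ with probability at least $1/8$. Summing over $k$ bounds the expected error below by
$$\frac1{96m}\sum_{k\in I}G_k\Big(\frac{a_k}{56\,p_kT}\Big)^\nu.$$
By the choice of $I$, this is at least half of the same sum over all devices. In both constructions, some fixed instance has error at least the average. ∎

It remains to prove the two lemmas.

**Proof of Lemma 4.** We may assume the protocol is deterministic. Let $M_t$ be the transcript after $t$ rounds. The *owner* of a node is the player who knows its datum. Let $U_z$ be all the data that the owner of $z$ holds in the subtree rooted at $z$. Let $\tau_t$ be the expected total variation distance between the law of $U_{v_t}$ given $(M_t,v_t)$ and the uniform law. Then $\tau_0=0$.

Let $\Gamma$ consist of $M_t$, $v_t$ and the message sent in round $t+1$ by the player who does not own $v_t$. Each value of $\Gamma$ is a product event in the two inputs. It constrains the owner's input exactly as $(M_t,v_t)$ does. Hence the inputs are independent given $\Gamma$, and the conditional law of $v_{t+1}$ is at expected distance at most $\tau_t$ from a uniform child of $v_t$.

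For a child $z$ of $v_t$, let $d_z\in[0,1]$ be the distance from uniform of the law of $U_z$ given $\Gamma$. Passing from $\Gamma$ to $(M_{t+1},v_{t+1})$ conditions further only on the input of the owner of $v_t$. It therefore leaves the law of $U_z$, which belongs to the other player, unchanged. So
$$\tau_{t+1}=E\sum_z\Pr(v_{t+1}=z\mid\Gamma)\,d_z\le\tau_t+E\,\frac1B\sum_zd_z.$$

Given $v_t$, the variables $U_z$ are independent and uniform. Thus their mutual informations with $\Gamma$ satisfy $\sum_zI(U_z;\Gamma\mid v_t)\le b'$. Pinsker's and Jensen's inequalities give
$$\tau_{t+1}\le\tau_t+\sqrt{b'/B}=\tau_t+\frac1{4H}.$$
Hence $\tau_H\le1/4$. Since $U_v=\sigma_v$, every guess is wrong with probability at least $1/2-\tau_H\ge1/4$. ∎

**Proof of Lemma 5.** Give each node $z$ a vector $\chi_z\in\{\pm1\}^{n_0}$ so that $|\langle\chi_z,\chi_{z'}\rangle|\le1/(4H)$ for $z\ne z'$. There are at most $2B^H$ nodes, so Hoeffding's inequality and a union bound provide such vectors with $n_0\le CH^3\log B$.

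Let $n=(H+1)n_0$. Set $\gamma_j=(-1)^j$ for $j<H$ and $\gamma_H=1/2$. For a leaf $u$ with ancestors $u_1,\dots,u_H=u$, define the block vectors
$$x_u=(0,\chi_{u_1},\dots,\chi_{u_H}),\qquad g_u=(0,\gamma_1\chi_{u_1},\dots,\gamma_H\chi_{u_H}),\qquad e=(\mathbf 1,0,\dots,0).$$

Suppose $u\ne v$ and their last common ancestor has depth $s$. Since $\sum_{j>s}\gamma_j=(-1)^{s+1}/2$, the quantity
$$(H+1)\langle g_u-g_v,x_v\rangle=\sum_{j>s}\gamma_j\big(\langle\chi_{u_j},\chi_{v_j}\rangle-1\big)$$
lies within $1/4$ of $(-1)^s/2$. Therefore
$$(-1)^s\langle g_u-g_v,x_v\rangle\ge2\delta.\tag{11}$$

Let $A_i$ be the set of leaves whose paths obey all pointers of player $i$. Define
$$f_0(x)=\max_{u\in A_0}\langle g_u-\sigma_ue/8,\ x\rangle,\qquad f_1(x)=\max_{u\in A_1}\langle-g_u,\ x\rangle.$$
Both are convex and 1-Lipschitz. Since $v\in A_0\cap A_1$,
$$(f_0+f_1)(x)\ge-\sigma_v\langle e,x\rangle/8,$$
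which is nonnegative when $\sigma_v\langle e,x\rangle\le0$.

Every other leaf of $A_0$ departs from the true path at an odd depth, and every other leaf of $A_1$ departs at an even depth. Let $x^\circ=x_v+\sigma_ve\in[-1,1]^n$. By (11) and $\langle e,e\rangle=8\delta$, both maxima at $x^\circ$ are attained at $v$, and $(f_0+f_1)(x^\circ)=-\delta$. This proves the case $\nu=1$.

For $\nu=2$, let $\lambda=\delta/2$ and take the Moreau envelopes
$$f_i^\lambda(x)=\min_{x'}\Big[f_i(x')+\frac{|x-x'|^2}{2\lambda}\Big].$$
They are convex, 1-Lipschitz and $1/\lambda$-smooth, and satisfy $f_i-\lambda/2\le f_i^\lambda\le f_i$. The functions $\lambda f_i^\lambda$ are therefore 1-smooth and 1-Lipschitz, and their gap is at least $\lambda(\delta-\lambda)=\delta^2/4$. ∎

### A.4 Analysis of $\ell_q$ and Schatten Norms

We now prove Theorem 2.

*UMD constant.* For $2\le r<\infty$, the analogue of (4) with $L_r$ norms holds with constant $r-1$ in $\ell_r$ (Burkholder, 1984), and with constant at most $Cr$ in the Schatten-$r$ class (Randrianantoanina, 2002). In any space, the $L_2$ constant is at most 200 times the $L_r$ constant (Hytönen et al., 2016, Section 4.2). The $q$-norm is within an absolute factor of the $r$-norm for $r=\min(q,\max(2,\log d))$. Hence $\beta\le C\min(q,\log d)$.

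*Cotype body.* Write $S_q$ for the Schatten class, and let $r_k$ be independent uniform signs. The map $F\mapsto(E\,r_kF)_k$ is a contraction from $L_2(S_2)$ to $\ell_2(S_2)$, and from $L_1(S_\infty)$ to $\ell_\infty(S_\infty)$. Complex interpolation and $q'\le2$ give the classical inequality
$$\big\|(\|x_k\|)_k\big\|_q\le\Big\|\sum_kr_kx_k\Big\|_{L_2}.$$
It holds in $\ell_q$ by restriction to diagonal matrices. Apply it pointwise to the vectors $Z_k$, and use the triangle inequality in $\ell_{q/2}$. This shows that $\|a\|_q\le1$ for every $a\in\mathcal A_n(X)$ and every $n$. For $d\ge m$, disjointly supported vectors realize every nonnegative $a\in\mathbb R^m$ with $\|a\|_q\le1$.

*Layouts.* Reserve disjoint blocks of $n_k$ coordinates, on the diagonal in the matrix case. Let $\Phi_k$ write $a_kn_k^{-1/q}x$ into block $k$. Let $\Psi_k$ read block $k$ and multiply it by $n_k^{1/q}$. These maps form a layout, because the diagonal projection is a contraction and the normalized 2-norm is at most the normalized $q$-norm. The hypothesis on $d$ leaves room for all blocks. So Theorem 3 gives the lower bound on $X$ itself.

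*The case $PT\ge m$.* Let $G_k=G$ and $p_k=P/m$. By Minkowski's and Hölder's inequalities, the supremum in $\mathcal R_\nu$ is attained at $a_k=m^{-1/q}$. Thus
$$\mathcal R_\nu=G(1+m^{1-1/q}/P)^\nu=G(T\rho)^\nu,$$
and both claims follow.

*The case $PT<m$ and $\nu=1$.* For the upper bound, (8) gives $\frac1m\sum_kE\|\Delta_k^i\|=E\|z^{i+1}-z^i\|$. By (4), the vector $\big(\|z^{i+1}-z^i\|_{L_2}\big)_{i\le PT}$ lies in $\beta D\,\mathcal A_{PT}(X)$. Hence (7) yields
$$\frac1m\sum_kE\|\bar\theta_k-\bar\theta\|\le\frac{8\beta D}T+\frac1{PT}\sum_iE\|z^{i+1}-z^i\|\le\frac{8\beta D}T+\frac{\beta D}{(PT)^{1/q}}.$$
Now apply (5) and remove the prior as in Appendix A.1.

For the lower bound, the first part of Theorem 3 gives $cGD/T$, which suffices if $PT=1$. Otherwise, form $m'=PT$ groups of $\lfloor m/m'\rfloor$ devices. Give all devices in a group the same loss, and give the remaining devices the zero loss. The groups contain at least half of the devices, and each group has an active member with probability at most $1/T$ in each round. Apply Theorem 3 to the groups, with $p_k=1/T$, $a_k=(PT)^{-1/q}$ and $b'=mbT$. This gives error at least $cGD(PT)^{-1/q}$. ∎
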